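# How Long Can a Local Step Be? Faster Rates for Local SGD from Step-Size Schedules Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patel et al. [1] bounded the error of constant-step Local SGD on smooth convex problems with bounded second-order heterogeneity. We improve their guarantee, for the same algorithm and problem class, using a predetermined step-size schedule. With $K$ local steps and $R$ rounds, the optimization term falls from $HB^2/(KR)$ to $HB^2/(K^{1.2715\ldots}R)$ at low noise. The heterogeneity terms do not grow, and the bound holds for the last iterate. On noiseless quadratics, a second schedule also reduces $\tau B^2/\sqrt R$ to $\tau B^2/R$. Both rates are below the lower bounds for constant step-sizes. Finally, on general convex objectives with large smoothness constant, no schedule improves the term $\zeta_\star B/\sqrt R$.

## 1 Introduction

Suppose that $M$ clients want to solve

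$$\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1M\sum_{m=1}^MF_m(x)\Big\}.$$

They communicate $R$ times, and each computes $K$ stochastic gradients per round. In Local SGD, every client takes $K$ gradient steps and the server averages the results.

Patel et al. [1] showed that this method beats Mini-batch SGD on convex problems when the clients have similar curvature and similar gradients at the optimum. They conjectured that their upper bounds are tight. All of their bounds concern a constant step-size.

On one machine, occasional long steps accelerate gradient descent [8]. With heterogeneous clients there is an obstacle. A step longer than $2/H$ can push two clients apart, whereas the drift analysis in [1] needs every step to be nonexpansive. We ask which terms of the Local SGD rate long steps can improve.

### 1.1 Our Contributions

- **A faster rate on the whole class (Theorem 1).** We obtain the silver exponent $p=\log_2(1+\sqrt2)$ in the number of local steps, with no loss in the heterogeneity terms. The proof bounds no consensus error inside a round.
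- **Fewer rounds on quadratics (Theorem 2).** The $\tau B^2/\sqrt R$ lower bound of [1] is proved on noiseless quadratics. On that class, a schedule attains $\tau B^2/R$.
- **A lower bound for every schedule (Theorem 3).** When $H$ is large enough, the term $\zeta_\star B/\sqrt R$ is unavoidable however long the steps are.

### 1.2 Related work

The closest work is [1], which builds on the constant-step analyses [2, 3, 4]. Faster rates are known for modified algorithms. With exact gradients, control variates give $(H/K+\tau)B^2/R$ [5], and accelerated proximal methods give $\tau B^2/R^2$ [6]. Server momentum is analyzed for identical clients in [7]. Our algorithm uses none of these devices.

The silver schedule is due to Altschuler and Parrilo [8], and rules for joining schedules appear in [9, 10]. Its exponent is optimal among deterministic predetermined schedules [11, 12]; see [15] for randomization, which we do not consider. Long steps for serial SGD are studied in [13, 14], and we claim no priority for the one-machine case. Our analysis needs an inequality valid for every comparison point, because a client's minimizer need not minimize $F$. We therefore prove the required serial estimates in full.

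## 2 Setting and Preliminaries

**Notation.** The symbols $\lesssim,\gtrsim,\cong$ hide universal constants. We write $\rho=1+\sqrt2$ and $p=\log_2\rho=1.2715\ldots$

### 2.1 Regularity Assumptions and the Algorithm

Each $F_m$ is convex and $H$-smooth. Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$. The function $F$ has a minimizer $x^\star$ with $\|x^\star\|\le B$, and $F^\star=F(x^\star)$.

A *schedule* is a deterministic array $\eta_{r,i}\ge0$, shared by the clients. It may depend on $K$, $R$ and the parameters of the problem class. Starting from $x_0=0$, round $r$ computes

$$y^m_{r,0}=x_{r-1},\qquad y^m_{r,i+1}=y^m_{r,i}-\eta_{r,i}\big(\nabla F_m(y^m_{r,i})+\xi^m_{r,i}\big),\qquad x_r=\frac1M\sum_my^m_{r,K},$$

where $\xi^m_{r,i}$ is the gradient noise. The output is $x_R$.

### 2.2 Data Heterogeneity Assumptions

The class $\mathcal P^{H,B,\sigma}_{\zeta_\star,\tau}$ of [1] consists of the problems above for which

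$$\frac1M\sum_m\|\nabla F_m(x^\star)\|^2\le\zeta_\star^2,\qquad \frac1M\sum_m\|\nabla(F_m-F)(x)-\nabla(F_m-F)(y)\|^2\le\tau^2\|x-y\|^2$$

for all $x,y$. These conditions imply

$$V(x):=\frac1M\sum_m\|\nabla F_m(x)-\nabla F(x)\|^2\le2\zeta_\star^2+2\tau^2\|x-x^\star\|^2.\tag{1}$$

The table collects the rates, with $\nu=\tau B+\zeta_\star$.

| Result | Step-sizes | Error |
|---|---|---|
| [1], consensus bound | constant | $\frac{HB^2}{KR}+\frac{\sigma B}{\sqrt{MKR}}+\frac{(H(\nu^2+\sigma^2/K)B^4)^{1/3}}{R^{2/3}}$ |
| [1], single-machine bound | constant | $\frac{HB^2}{KR}+\frac{\sigma B}{\sqrt{KR}}+\frac{\nu B}{\sqrt R}$ |
| [1, 4], lower bound (two of its terms) | any constant | $\frac{HB^2}{KR}+\min\{\frac{HB^2}R,\frac{\tau B^2}{\sqrt R}\}$ |
| **Theorem 1**, any $k\le K$ | schedule | $\frac{HB^2}{k^{p-1}KR}+\frac{\sqrt k\,\sigma B}{\sqrt{KR}}+\frac{\nu B}{\sqrt R}$ |
| **Theorem 2**, quadratics with $\sigma=0$ | schedule | $\frac{HB^2}{K^2R^2}+\frac{\sqrt{\tau\nu B^3}}R$ |
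| **Theorem 3**, lower bound for large $H$ | any schedule | $\frac{\zeta_\star B}{\sqrt R}$ |

## 3 Improved Analyses of Local SGD with Long Steps

### 3.1 General Convex Objectives

**Step 1: An inequality for a block of steps.** A *block* is a list $h=(\eta_0,\dots,\eta_{n-1})$ of nonnegative step-sizes with *mass* $S=\sum_i\eta_i>0$. Run SGD with this block on a convex $H$-smooth function $f$, from $x$ to $w$, and let $N=\sum_i\eta_i\xi_i$.

We call the block *$q$-regular* if every such run admits an integrable random variable $e$, with $\mathbb Ee\le qS^2\sigma^2$, such that almost surely, for all $u$,

$$\|w-u\|^2+2S\big(f(w)-f(u)\big)+S^2\|\nabla f(w)\|^2\le\|x-u\|^2+2\langle N,u-x\rangle+e.\tag{2}$$

Lemma 3 constructs $O(1)$-regular blocks with $k$ steps and mass of order $k^p/H$. Nonexpansive steps reach only order $k/H$.

**Step 2: From blocks to a round.** A round consists of about $K/k$ blocks whose masses decrease linearly. Lemma 4 then gives an inequality for each client's final point, with no logarithmic loss.

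**Step 3: Averaging pays for the drift.** Averaging decreases the mean squared distance to $u$ by the variance of the clients' final points. This decrease absorbs the drift, leaving an error proportional to $V(x_r)$. Comparisons of this kind are used for methods with control variates in [5, 6].

**Step 4: Closing the loop.** The self-bounding argument of [1], applied through (1), controls $V(x_r)$. A second linear decay, across rounds, gives the last-iterate bound.

**Theorem 1.** *For every integer $1\le k\le K$ there is a schedule such that, on every problem in $\mathcal P^{H,B,\sigma}_{\zeta_\star,\tau}$,*

$$\mathbb EF(x_R)-F^\star\lesssim\frac{HB^2}{k^{p-1}KR}+\frac{\sqrt k\,\sigma B}{\sqrt{KR}}+\frac{\tau B^2}{\sqrt R}+\frac{\zeta_\star B}{\sqrt R}.$$

*In particular, $k=K$ gives $\dfrac{HB^2}{K^pR}+\dfrac{(\sigma+\tau B+\zeta_\star)B}{\sqrt R}$.*

**Remark (Comparison with [1]).** Put $y=(\nu+\sigma/\sqrt K)\sqrt R/(HB)$. The two upper bounds of [1] have orders

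$$\frac{HB^2}R\Big(\frac1K+y^{2/3}\Big)+\frac{\sigma B}{\sqrt{MKR}}\qquad\text{and}\qquad\frac{HB^2}R\Big(\frac1K+y\Big).$$

They improve on Mini-batch SGD only when $y\lesssim1$. Throughout that range, Theorem 1 with $k=1$ is at least as good as both, up to constants, and it holds for the last iterate.

When $y\le1/K$, choose $k\cong\min\{K,(Ky)^{-2/(2p-1)}\}$. Theorem 1 is then smaller by a factor of order $k^{p-1}$ than both bounds, and than the worst-case error of every constant step-size.

For example, let $\sigma=0$ and $\nu^2/H\le\varepsilon\le\nu B$. Both analyses reach error $\varepsilon$ in order $(\nu B/\varepsilon)^2$ rounds. The number of steps per round falls from order $H\varepsilon/\nu^2$ to order $(H\varepsilon/\nu^2)^{1/p}$, where $1/p=0.786\ldots$

### 3.2 Quadratic Objectives

Chebyshev step-sizes accelerate gradient descent on one quadratic [19], and their nested structure is classical (see [20]). We distribute them among the rounds so that every round except the last moves along a multiple of one affine vector field. The linear parts of these round maps then commute, even when the client Hessians do not.

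**Theorem 2.** *There is a schedule such that, on every problem in $\mathcal P^{H,B,0}_{\zeta_\star,\tau}$ with quadratic client objectives,*

$$F(x_R)-F^\star\le\frac{120\,HB^2}{K^2R^2}+\frac{30\sqrt{\tau(\tau B+\zeta_\star)B^3}}R.$$

Suppose $\zeta_\star\lesssim\tau B$ and $K$ is large. Then $O(\tau B^2/\varepsilon)$ rounds suffice, as for SCAFFOLD [5]. By the quadratic instance of [1], a constant step-size needs order $\min\{HB^2/\varepsilon,(\tau B^2/\varepsilon)^2\}$ rounds.

## 4 A Lower Bound for Every Schedule and the Tightness of the Rates

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $M$ be even, let $\zeta_\star,B>0$, and fix any $K$, $R$ and schedule. In each case below, some problem in $\mathcal P^{H,B,0}_{\zeta_\star,0}$ satisfies the stated bound.*

1. *If $1\le\ell\le R$ and $H\ge CR^22^\ell\zeta_\star/B$, then $F(x_R)-F^\star\gtrsim\sqrt\ell\,\zeta_\star B/R$.*
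2. *If $H\ge C\sqrt R\,\zeta_\star/B$ and $\sum_r\max_i\eta_{r,i}\le\frac23\sum_{r,i}\eta_{r,i}$, then $F(x_R)-F^\star\gtrsim\zeta_\star B/\sqrt R$.*

**The construction.** As in [1], the clients share an asymmetric function and receive opposite linear shifts. Their drift takes them outside a narrow cone, whose walls push the iterate away from the minimizer. A schedule might avoid this by placing its long steps where the averaged gradient nearly vanishes. We prevent that with one fresh coordinate per round, in the manner of Nemirovski and Yudin [21].

**The first-order term.** Take $\ell=R$ in part 1. Any guarantee of the form $\psi(K,R)HB^2+\varphi(R)\zeta_\star B$ at $\sigma=\tau=0$, with $\psi\to0$ as $K\to\infty$, must have $\varphi(R)\gtrsim R^{-1/2}$. Theorem 1 is optimal in this sense. It also follows that Theorem 2 cannot extend to general convex objectives.

**The optimization term.** Jeong and Hong [12, Theorem 1.1] prove that every predetermined schedule of $T$ gradient steps has worst-case error $\gtrsim HB^2/T^p$ on convex $H$-smooth functions. Taking identical clients and $T=KR$ shows that the exponent of $K$ in Theorem 1 cannot be increased.

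## 5 Discussion

The constant-step lower bounds do not limit Local SGD once its step-sizes may vary. Schedules save local computation on general convex problems, and they also save communication on quadratics.

Several limitations remain.

- On the general class, the rate improves only when the optimization term dominates. The constants in the noisy construction are very large.
- Theorem 2 assumes exact gradients and exact arithmetic.
- For unrestricted schedules, Theorem 3 reaches $\zeta_\star B/\sqrt R$ only when $HB/\zeta_\star$ is exponential in $R$.
- We do not determine whether a schedule can improve $\tau B^2/\sqrt R$ beyond quadratics, or the best power of $R$ in the optimization term.

---

# Appendix

## A Conventions and Useful Prior Results

Every run starts at a square-integrable point that is measurable with respect to the past. All iterates are then square-integrable, and all function values below are integrable. For a block of mass $S$, put $\chi(h)=\sum_i\eta_i^2/S^2\le1$.

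A convex $H$-smooth function satisfies

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2H}\|\nabla f(x)-\nabla f(y)\|^2.\tag{3}$$

Hardy's inequality states that $\sum_j\|\frac1j\sum_{i\le j}v_i\|^2\le4\sum_j\|v_j\|^2$ for vectors $v_1,\dots,v_n$.

## B Technical Lemmas for the Upper Bounds

### B.1 Blocks of Small Mass

**Lemma 1.** *A block of $n$ equal steps with mass $S\le1/(8H)$ is $3n^{-1/2}$-regular.*

*Proof.* Denote the iterates by $x=z_0,\dots,z_n=w$. Put

$$g=\nabla f(w),\qquad d_i=\nabla f(z_i)-g,\qquad D=\frac1n\sum_{i<n}\|d_i\|^2.$$

Convexity at $z_i$, followed by (3) for the pair $(z_i,w)$, gives

$$\langle\nabla f(z_i),u-x\rangle\le f(u)-f(w)+\langle g,w-x\rangle+\langle d_i,z_i-x\rangle-\frac{\|d_i\|^2}{2H}.$$

Insert this in $\|w-u\|^2=\|x-u\|^2+2\langle x-w,u-x\rangle+\|w-x\|^2$. We obtain (2) with

$$e=\|w-x+Sg\|^2+\frac{2S}n\sum_{i<n}\langle d_i,z_i-x\rangle-\frac SHD.$$

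The first term is at most $2S^2D+2\|N\|^2$.

For the second term, define $L_iv=\frac1{n-i}\sum_{j=i}^{n-1}v_j-\frac1n\sum_{j=0}^{n-1}v_j$. Since $\langle d_i,z_i-w\rangle\ge0$,

$$\langle d_i,z_i-x\rangle\le\Big\langle d_i,\;z_i-x+\frac i{n-i}(z_i-w)\Big\rangle=S\langle d_i,L_id+L_i\xi\rangle.$$

Hardy's inequality, applied to the reversed and centered sequence, gives $\sum_i\|L_id\|^2\le4nD$. So the second term is at most $5S^2D+\frac{S^2}n\sum_i\|L_i\xi\|^2$.

As $7S^2\le S/H$, the terms in $D$ have a nonpositive sum. Orthogonality of the noise gives $\mathbb E\|N\|^2\le S^2\sigma^2/n$ and $\mathbb E\|L_i\xi\|^2\le\sigma^2(\frac1{n-i}-\frac1n)$. Therefore

$$\mathbb Ee\le\frac{S^2\sigma^2}n\Big(1+\sum_{j=1}^n\frac1j\Big)\le\frac{3S^2\sigma^2}{\sqrt n}.\qquad\square$$

### B.2 Joining Two Blocks

The next lemma is a noisy version of the joining rule of [9, 10]. A slightly shortened middle step leaves room to absorb the noise.

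**Lemma 2.** *Let $h_1,h_2$ be $q_1$- and $q_2$-regular, with masses $\alpha S$ and $S$. Let $t\ge0$ and $\beta=1+\alpha+t$, and suppose $\delta:=\alpha-t\beta>0$. Then $(h_1,tS,h_2)$ has mass $\beta S$ and is $q$-regular, where*

$$q=\frac{\alpha^2}{\beta^2}q_1+q_2+t^2+\frac{\alpha+t}{(1+t)\delta}\big(t^2+\chi(h_2)\big).$$

*Proof.* Let the three parts move $x\to y\to z\to w$. Write $N_j,e_j$ for the quantities belonging to $h_j$, and $\xi$ for the noise of the middle step. Put

$$G=S\nabla f(y),\qquad G'=S\nabla f(w),\qquad N'=tS\xi+N_2.$$

Since $z=y-tG-tS\xi$, inequality (2) for $h_2$ reads

$$\|w-u\|^2+2S\big(f(w)-f(u)\big)+\|G'\|^2\le\|y-tG-u\|^2+2\langle N',u-y\rangle+e',\tag{4}$$

where $e'=e_2+t^2S^2\|\xi\|^2+2t^2S\langle\xi,G\rangle+2\langle N_2,y-z\rangle$. Thus $\mathbb Ee'\le(q_2+t^2)S^2\sigma^2$.

Define

$$d=w-y+(1+t)G,\qquad D=\|G'\|^2-\|G\|^2,\qquad\Delta=S\big(f(w)-f(y)\big)+(1+t)\|G\|^2.$$

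Inequality (4) at $u=y$, inequality (4) at $u=w$, and convexity at $y$ give, respectively,

$$\begin{aligned}
\|d\|^2-2(1+t)\langle G,d\rangle+2\Delta+D&\le e',\\
D-\|d\|^2+2\langle G,d\rangle&\le2\langle N',d\rangle-2(1+t)\langle N',G\rangle+e',\\
2\langle G,d\rangle-2\Delta&\le0.
\end{aligned}$$

Let $\lambda=\beta/(1+t)\ge1$ and $\lambda'=1+t\lambda$. Then $\lambda+\lambda'=\beta+1$ and $\lambda-\lambda'=\delta/(1+t)>0$.

Add the three inequalities with weights $\lambda$, $\lambda'$ and $\lambda-1$. The terms in $\langle G,d\rangle$ cancel. By Young's inequality, $(\lambda-\lambda')\|d\|^2$ absorbs $2\lambda'\langle N',d\rangle$ at a cost of at most $\lambda^2\|N'\|^2/(\lambda-\lambda')$. Hence

$$W:=2\Delta+(\beta+1)D\le(\beta+1)e'+\frac{\beta^2}{(1+t)\delta}\|N'\|^2-2\lambda'(1+t)\langle N',G\rangle.\tag{5}$$

Now let $u$ be arbitrary. Convexity gives

$$\|y-tG-u\|^2\le\|y-u\|^2-2tS\big(f(y)-f(u)\big)+t^2\|G\|^2.$$

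Combine this with (4) and with (2) for $h_1$. Writing $N=N_1+N'$, we get

$$\begin{aligned}
&\|w-u\|^2+2S\big(f(w)-f(u)\big)+2(\beta-1)S\big(f(y)-f(u)\big)+\|G'\|^2+(\alpha^2-t^2)\|G\|^2\\
&\qquad\le\|x-u\|^2+2\langle N,u-x\rangle+e_1+e'+2\langle N',x-y\rangle.
\end{aligned}$$

Adding $(\beta-1)W$ turns the left side into $\|w-u\|^2+2\beta S(f(w)-f(u))+\beta^2\|G'\|^2$. By (5), inequality (2) holds for the joined block with

$$e=e_1+\beta^2e'+\frac{(\alpha+t)\beta^2}{(1+t)\delta}\|N'\|^2+2\big\langle N',\,x-y-(\beta-1)\lambda'(1+t)G\big\rangle.$$

The last term has mean zero, and $\mathbb E\|N'\|^2\le(t^2+\chi(h_2))S^2\sigma^2$. So $\mathbb Ee\le q(\beta S)^2\sigma^2$. $\square$

When $\sigma=0$, the proof also allows $\delta=0$. Repeated joins with $\alpha=1$ and $t=\sqrt2-1$ then give mass $\rho^j/(8H)$ in $2^{j+1}-1$ steps. With noise, joining identical blocks makes the bound on $q$ grow at every level. The next construction avoids this by giving the two halves different noise budgets.

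### B.3 Blocks of Large Mass

Set $a=2^{-18}$, $\kappa=a/8$, $Q=1/\kappa$ and $c_0=(4Q^2)^{-p}$.

**Lemma 3.** *For every integer $k\ge1$ and every $0<S\le c_0k^p/H$, there is a $Q$-regular block of mass $S$ with at most $k$ steps.*

*Proof.* If $HS\le1/8$, use Lemma 1. For the remaining case, put $\theta=1/p\in(3/4,1)$, so that $\rho^\theta=2$, and let

$$\varphi(b)=\kappa+b^{-1/2}+\kappa b^{-2}.$$

We claim that for all $S\ge\kappa/H$ and every budget $b>0$, some block of mass $S$ is $Qb$-regular, has $\chi\le b$, and has length $n$ with

$$n+1\le2Q^2(HS)^\theta\varphi(b).\tag{6}$$

The lemma follows by taking $b=1$, since $\varphi(1)\le2$.

The construction is recursive. Each child has mass in $[aS,(1-a)S]$, so the recursion ends in Case 1 with $HS\ge\kappa$. The quantity $n+1$ is additive under joins.

*Case 1: $\kappa\le HS\le1/8$.* Take $n=\lceil b^{-2}\rceil$ equal steps. By Lemma 1 the block is $3b$-regular, and $\chi=1/n\le\min\{1,b^2\}\le b$. Also $n+1\le2Q\varphi(b)$, which gives (6).

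*Case 2: $HS>1/8$ and $b\ge1$.* Let $\epsilon=b^{-1/2}/200$, $\beta=\rho(1-\epsilon)\ge2.4$ and $t=\beta-2$. Join two blocks of mass $S/\beta$, the first with budget $2b$ and the second with budget $0.64b$.

Here $\alpha=1$ and $\delta=2-(1+t)^2\in[5\epsilon,1]$. Lemma 2 gives

$$q\le Qb\Big(\frac2{\beta^2}+0.64\Big)+\frac2\delta\le0.99\,Qb+80\sqrt b\le Qb.$$

The bound $\chi\le1\le b$ is automatic. Inequality (6) follows from

$$\beta^{-\theta}\big(\varphi(2b)+\varphi(0.64b)\big)\le\frac{\kappa+0.98\,b^{-1/2}+2\kappa b^{-2}}{1-\epsilon}\le\varphi(b).$$

The last step holds because $\epsilon\varphi(b)+\kappa b^{-2}\le0.02\,b^{-1/2}$.

*Case 3: $HS>1/8$ and $b<1$.* Take $t=0$. The first block has mass $aS$ and budget $b_1=b/(8a)$. The second has mass $(1-a)S$ and budget $b_2=(1-a/4)b$.

Then $\chi\le a^2b_1+b_2=(1-\kappa)b$, and Lemma 2 gives $q\le Q(1-\kappa)b+b=Qb$.

For $c\in\{1/2,2\}$, the inequality $(1-a)^{1/4}\le1-a/4$ yields

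$$a^\theta(8a)^c+(1-a)^\theta(1-a/4)^{-c}\le a^{3/4}\sqrt{8a}+(1-a)^{1/4}\le1-\kappa.$$

Since $b<1$, it follows that

$$a^\theta\varphi(b_1)+(1-a)^\theta\varphi(b_2)\le2\kappa+(1-\kappa)(b^{-1/2}+\kappa b^{-2})\le\varphi(b).$$

This proves (6). $\square$

### B.4 Linear Decay

The following lemma uses the suffix-averaging argument of [16] with the linear decay of [17, 18]. We keep the final squared distance so that the lemma can be applied twice.

**Lemma 4.** *Let $y_0,\dots,y_n$ be adapted to a filtration $(\mathcal F_i)$, and put $\omega_i=(n+1-i)/n$. Let $S>0$ and $E\ge0$. Suppose that for each $i$ and each square-integrable $\mathcal F_{i-1}$-measurable $u$,*

$$\mathbb E\|y_i-u\|^2+2S\omega_i\,\mathbb E[f(y_i)-f(u)]\le\mathbb E\|y_{i-1}-u\|^2+E\omega_i^2.$$

*Then for each square-integrable $\mathcal F_0$-measurable $u$,*

$$\mathbb E\|y_n-u\|^2+(n+1)S\,\mathbb E[f(y_n)-f(u)]\le\mathbb E\|y_0-u\|^2+(n+1)E.$$

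*Proof.* Let $f_l=\mathbb Ef(y_{n+1-l})$ and $m_l=\frac2{l(l+1)}\sum_{j\le l}jf_j$. For $l\ge2$, summing the last $l-1$ hypotheses with $u=y_{n+1-l}$ gives $m_{l-1}-f_l\le E(2l-1)/(6Sn)$. Thus

$$m_{l-1}-m_l=\frac2{l+1}(m_{l-1}-f_l)\le\frac{2E}{3Sn},\qquad\text{so}\qquad f_1\le m_n+\frac{2E(n-1)}{3Sn}.$$

Summing all $n$ hypotheses gives

$$\mathbb E\|y_n-u\|^2+(n+1)S\big(m_n-\mathbb Ef(u)\big)\le\mathbb E\|y_0-u\|^2+(n+1)E\,\frac{2n+1}{6n}.$$

Combine the two displays, using $\frac{2n+1}{6n}+\frac{2(n-1)}{3n}\le1$. $\square$

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 1

**The schedule.** Put $n=\lfloor K/k\rfloor$ and

$$\tilde\sigma^2=\frac{4Qk\sigma^2}K,\qquad\Gamma^2=\tilde\sigma^2+\zeta_\star^2+\tau^2B^2,\qquad s=\min\Big\{\frac{c_0Kk^{p-1}}{2H},\frac B{2\Gamma\sqrt R}\Big\}.$$

Let $s_r=s(R+1-r)/R$. Round $r$ consists of $n$ blocks from Lemma 3, where block $i$ has mass

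$$\frac{2s_r}{n+1}\cdot\frac{n+1-i}n\le\frac{c_0k^p}H.$$

Unused steps have step-size zero.

**One round.** Take expectations in (2), with $u$ measurable at the start of the block. The noise term vanishes, and we discard the gradient term. Lemma 4 then applies on each client. For $y^m=y^m_{r,K}$ and any square-integrable $u$ known at the start of round $r$,

$$\mathbb E\|y^m-u\|^2+2s_r\mathbb E[F_m(y^m)-F_m(u)]\le\mathbb E\|x_{r-1}-u\|^2+s_r^2\tilde\sigma^2.$$

Let $\Xi=\frac1M\sum_m\|y^m-x_r\|^2$, so that $\frac1M\sum_m\|y^m-u\|^2=\|x_r-u\|^2+\Xi$. By convexity and $\sum_m(y^m-x_r)=0$,

$$\frac1M\sum_mF_m(y^m)\ge F(x_r)+\frac1M\sum_m\langle\nabla F_m(x_r)-\nabla F(x_r),y^m-x_r\rangle\ge F(x_r)-\sqrt{V(x_r)\,\Xi}.$$

Average over the clients and use $2s_r\sqrt{V\Xi}\le\Xi+s_r^2V$. The variance $\Xi$ cancels, leaving

$$\mathbb E\|x_r-u\|^2+2s_r\mathbb E[F(x_r)-F(u)]\le\mathbb E\|x_{r-1}-u\|^2+s_r^2\big(\tilde\sigma^2+\mathbb EV(x_r)\big).\tag{7}$$

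**Self-bounding.** Let $Z=\max\{B^2,\max_r\mathbb E\|x_r-x^\star\|^2\}$, which is finite. By (1), $\tilde\sigma^2+\mathbb EV(x_r)\le2\Gamma^2Z/B^2$. Summing (7) at $u=x^\star$ gives

$$Z\le B^2+\frac{2Rs^2\Gamma^2Z}{B^2}\le B^2+\frac Z2.$$

Hence $Z\le2B^2$, and the last term of (7) is at most $4s_r^2\Gamma^2$.

**The last iterate.** Apply Lemma 4 to $x_0,\dots,x_R$ with $S=s$, $E=4s^2\Gamma^2$ and $u=x^\star$. This gives

$$\mathbb EF(x_R)-F^\star\le\frac{B^2}{sR}+4s\Gamma^2\le\frac{2HB^2}{c_0k^{p-1}KR}+\frac{4B\Gamma}{\sqrt R}.\qquad\square$$

### C.2 Proof of Theorem 2

Translate coordinates so that $x^\star=0$ and $\|x_0\|\le B$. Write $\nabla F_m(x)=A_mx+b_m$, $A=\frac1M\sum_mA_m$ and $D_m=A_m-A$. Then $\sum_mb_m=0$ and $\frac1M\sum_m\|D_mv\|^2\le\tau^2\|v\|^2$. Symmetry of $D_m$ and Cauchy–Schwarz give

$$\Big\|\frac1M\sum_mD_mz^m\Big\|\le\tau\Big(\frac1M\sum_m\|z^m\|^2\Big)^{1/2}.\tag{8}$$

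**The schedule.** Let $J\ge K/2$ be the largest odd integer not exceeding $K$, and let $N=2R-1$. Define $s$ and $L$ by

$$\frac1s=\max\Big\{\frac{2H}{J^2},\,2R\sqrt{\frac{\tau\nu}B}\Big\},\qquad L=\frac{J^2}s.$$

Thus $L\ge2H$ and $s^2\tau\nu\le B/(4R^2)$. A round $r<R$ uses the step-sizes

$$\Big(L\sin^2\frac{\pi(r+iN)}{NJ}\Big)^{-1},\qquad i=0,\dots,J-1.$$

Round $R$ uses $(L\sin^2(i\pi/J))^{-1}$ for $i=1,\dots,(J-1)/2$. All other steps are zero.

Write $\lambda=L\sin^2\theta$, and define the following polynomials in $\lambda$:

$$C_j=\cos2j\theta,\qquad\psi=\frac{1-C_J}2=\sin^2J\theta,\qquad\phi=\frac1J\sum_{|j|\le(J-1)/2}C_{|j|}=\frac{\sin J\theta}{J\sin\theta}.$$

They satisfy $s\lambda\phi^2=\psi$.

Put $\alpha_r=\sin^2(r\pi/N)$. Comparing degrees, roots and values at zero shows that $\prod_i(1-\eta_{r,i}\lambda)$ equals $1-\psi/\alpha_r$ for $r<R$, and equals $\phi$ for $r=R$. In the first case the $J$ roots are distinct because $0<2r<N$.

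A round with polynomial $P$ moves client $m$ from $x$ to $P(A_m)x-\widehat P(A_m)b_m$, where $\widehat P(\lambda)=(1-P(\lambda))/\lambda$. This expression is affine in $P$.

**Heterogeneity enters at second order.** Fix $x$, and let $y_j^m$ be the expression above for $P=C_j$. The Chebyshev recurrence gives

$$y_0^m=x,\qquad y_1^m=x-\tfrac2L\nabla F_m(x),\qquad y_{j+1}^m=2y_j^m-y_{j-1}^m-\tfrac4L\nabla F_m(y_j^m).$$

For $0\preceq X\preceq HI$ and $Y=I-2X/L$, consider the forced recurrence

$$z_0=0,\qquad z_1=-\tfrac2Lf_0,\qquad z_{j+1}=2Yz_j-z_{j-1}-\tfrac4Lf_j.\tag{9}$$

Its solution is

$$z_j=-\frac2LU_{j-1}(Y)f_0-\frac4L\sum_{i=1}^{j-1}U_{j-1-i}(Y)f_i,\qquad U_{l-1}(\cos2\theta)=\frac{\sin2l\theta}{\sin2\theta}.$$

We have $\|U_{l-1}(Y)\|\le l$. Since $L\ge2H$, we also have $\|X^{1/2}U_{l-1}(Y)\|\le\sqrt{L/2}$. For $j\le J$, it follows that $\|z_j\|$ and $\|X^{1/2}z_j\|$ are bounded by nonnegative combinations of the $\|f_i\|$. The coefficients do not depend on $X$, and they sum to at most $2s$ and $3\sqrt s$, respectively.

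The difference $z_j^m=y_j^m-C_j(A)x$ solves (9) with $X=A_m$ and $f_j=D_mC_j(A)x+b_m$. Since $\|C_j(A)\|\le1$, Minkowski's inequality gives

$$\Big(\frac1M\sum_m\|z_j^m\|^2\Big)^{1/2}\le2s(\tau\|x\|+\zeta_\star).$$

The average $\bar z_j$ solves (9) with $X=A$ and $f_j=\frac1M\sum_mD_mz_j^m$. By (8),

$$\|\bar z_j\|\le4s^2\tau(\tau\|x\|+\zeta_\star),\qquad\|A^{1/2}\bar z_j\|\le6s^{3/2}\tau(\tau\|x\|+\zeta_\star).\tag{10}$$

**The first $R-1$ rounds.** Let $\Psi=\frac1M\sum_m\psi(A_m)$, so that $0\preceq\Psi\preceq I$. Let $c=\frac1M\sum_m(\psi/\lambda)(A_m)b_m$. Then

$$\Psi x+c=\tfrac12(x-\bar y_J)=\psi(A)x-\tfrac12\bar z_J.$$

Apply (10) once with all $b_m=0$ and once with $x=0$. We get

$$\|\Psi-\psi(A)\|\le2s^2\tau^2\le\frac1{2R^2},\qquad\|c\|\le2s^2\tau\zeta_\star\le\frac B{2R^2}.$$

A round $r<R$ is exactly the map $x\mapsto x-(\Psi x+c)/\alpha_r$. Therefore $x_{R-1}=P(\Psi)x_0-\widehat P(\Psi)c$, where, for $z=\sin^2\omega$,

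$$P(z)=\prod_{r<R}\Big(1-\frac z{\alpha_r}\Big)=\frac{\sin N\omega}{N\sin\omega}=\frac1N\sum_{|j|<R}\cos2j\omega.$$

On $[0,1]$ these formulas give $|P|\le1$, $\sqrt z\,|P|\le1/R$ and $0\le1-P\le\min\{2,2R^2z\}$. Hence $0\le\widehat P\le2R^2$ and $\sqrt z\,\widehat P\le2R$. For $x=x_{R-1}$ we obtain

$$\|x\|\le2B,\qquad\|\Psi^{1/2}x\|\le\frac{2B}R,\qquad x^\top\psi(A)x\le\frac{6B^2}{R^2}.$$

**The last round.** The output $x_R$ equals $\phi(A)x$ plus a convex combination of the $\bar z_j$. Using $s\lambda\phi^2=\psi$ and (10),

$$\|A^{1/2}x_R\|\le\frac{\sqrt6\,B}{R\sqrt s}+12s^{3/2}\tau\nu\le\frac{(\sqrt6+3)B}{R\sqrt s}.$$

Thus $F(x_R)-F^\star\le15B^2/(sR^2)$. Substituting $s$ proves the theorem. $\square$

## D Proof of the Lower Bound

By duplicating clients, it suffices to treat $M=2$. We prove part 1 and then give the changes for part 2. Put

$$\beta=\sqrt{\ell/R},\qquad\mathcal T=\frac{\beta\zeta_\star B}{\sqrt R},\qquad S=\sum_{r,i}\eta_{r,i}.$$

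We must find a problem with error $\gtrsim\mathcal T$.

If $S\le B^2/\mathcal T$, give both clients $\frac\mu2(x-B)^2$ with $\mu=\mathcal T/(2B^2)\le H$. Then $|x_R-B|\ge(1-\mu S)B\ge B/2$, so the error is at least $\mathcal T/16$. From now on, assume $S>B^2/\mathcal T$.

### D.1 The Instance

Let $c_2=(128\cdot280^2)^{-1}$ and $c_1=c_2/32$. In this appendix, set

$$a=\frac{\zeta_\star}8,\quad\mu=\frac1{2S},\quad\delta=\frac{c_1\beta B}{\sqrt R},\quad\delta_i=\delta\Big(1-\frac{\beta^2}2\Big)^i,\quad\kappa=\frac{\beta^2\delta_{R+1}}{20}.$$

The assumption on $S$ implies

$$R\kappa\le R\delta\le8c_1aS.\tag{11}$$

The coordinates are $x=(w,v,e_1,\dots,e_{R+1})$. We use three groups of affine functions $l_j$:

- *inner pieces* $2w$ and $-w$;
- *cone pieces* $\pm3w-v/\sqrt R$;
- *guards* $\delta_i-\beta e_i$, for $1\le i\le R+1$.

Smooth their maximum as in [22], maximizing over probability vectors $\pi$:

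$$G(x)=\max_\pi\Big\{\sum_j\pi_jl_j(x)-\frac\kappa2\|\pi\|^2\Big\}.$$

Define

$$F=aG+\frac\mu2\|(v,e)\|^2,\qquad F_1=F-8aw,\qquad F_2=F+8aw.$$

The function $G$ is convex, and $\max_jl_j-\kappa/2\le G\le\max_jl_j$. Also $\max_jl_j\ge|w|$.

The maximizing $\pi$ is the projection of $(l_j/\kappa)_j$ onto the simplex, and $\nabla G=\sum_j\pi_j\nabla l_j$. Call a piece *active* if $\pi_j>0$. By the optimality conditions, every active piece is within $\kappa$ of the maximum.

**Smoothness and heterogeneity.** The matrix of slopes has squared operator norm $23$, so each client is $(23a/\kappa+\mu)$-smooth. The inequality $1-z/2\ge2^{-z}$ on $[0,1]$ gives $\delta_{R+1}\ge2^{-\ell-1}\delta$. The smoothness constant is therefore $\lesssim R^22^\ell\zeta_\star/B$. The vectors $\nabla F_m-\nabla F$ are constant and have norm $\zeta_\star$, so both heterogeneity conditions hold with $\tau=0$.

**The minimizer.** The function $F$ is coercive, and $F^\star\le F(0)\le a\delta$. Hence $|w^\star|\le2\delta$.

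By stationarity, each of $v^\star,e_i^\star$ is nonnegative, and is positive only if a piece containing it is active. This gives $v^\star\le7\delta\sqrt R$ and $e_i^\star\le2\delta/\beta$. Thus $\|x^\star\|\le12c_1B\le B$.

### D.2 Each Round Reaches at Most One New Guard

Since $|\partial_wG|\le3$, a step of size $\eta$ increases $w$ on client 1, and decreases it on client 2, by at least $5a\eta$. The coordinates $v$ and $e_i$ stay nonnegative because $\eta\mu\le1/2$.

We claim that no guard with index above $r$ is active at a query in round $r$. By induction, the round starts with $e_i=0$ for all $i\ge r$. Suppose the claim first fails at some query on one client.

At that query, $\max_jl_j\le\delta_{r+1}+\kappa$. Therefore

$$|w|\le\delta_r+\kappa,\qquad e_r\ge\frac{\delta_r-\delta_{r+1}-\kappa}\beta\ge0.45\,\beta\delta_r.$$

So guard $r$ was active earlier in this round on the same client. At its first active query, $e_r=0$ and $|w|\le\delta_r+\kappa$.

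A step of size $\eta$ increases $e_r$ by at most $a\beta\eta$. The steps between these two queries therefore sum to at least $0.45\,\delta_r/a$, and they move $w$ by at least $2.25\,\delta_r$. This exceeds $2(\delta_r+\kappa)$, a contradiction.

It follows that $e_{R+1}=0$ throughout, so $\max_jl_j\ge\delta_{R+1}>\kappa$. Every active piece is then positive. In particular, the two inner pieces are never active together.

### D.3 Either the Drift or the Long Steps Cause Error

Index all steps by $t$. Let $\Pi_t$ be the total weight on cone pieces and guards at step $t$, summed over both clients, and put $P=\sum_t\eta_t\Pi_t$.

At all times $v\le aP/\sqrt R$. If an inner piece is active, then $2|w|\ge3|w|-v/\sqrt R-\kappa$, and so

$$|w|\le b:=\frac{aP}R+\kappa.$$

Call step $t$ *quiet* if $\Pi_t\le1/10$. The other steps have total size at most $10P$.

At a quiet step both clients have $|w|\le b$. They separate by at least $10a$ per unit of step-size, so the earlier steps of that round sum to at most $b/(5a)$. Let $\gamma_r$ be the size of the last quiet step in round $r$, or zero if there is none. Then

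$$S\le10P+\frac{Rb}{5a}+\sum_r\gamma_r.\tag{12}$$

*Case A: $P\le S/280$.* By D.2, each client has exactly one active inner piece at a quiet step. The sum of their derivatives $\partial_wG$ is then within $1/2$ of $4$, $1$ or $-2$. So their average $\bar w$ moves by at least $a\eta_t/4$.

Consider $\Phi=(|\bar w|-b)_+$. It is zero before a quiet step and at least $(a\eta_t/4-2b)_+$ after it. Any other step decreases it by at most $3a\eta_t$, and communication leaves it unchanged. With (12), the final iterate satisfies

$$|\bar w|\ge\frac a4\sum_r\gamma_r-2Rb-30aP\ge\frac{aS}4-35aP-3R\kappa.$$

By (11), $F(x_R)\ge a(|\bar w|-\kappa/2)\ge a^2S/16$.

*Case B: $P>S/280$.* Evaluate $Z=\sqrt R\,v+\beta^{-1}\sum_{i\le R}e_i$ at the average iterate. It obeys

$$Z_{t+1}=(1-\mu\eta_t)Z_t+\frac{a\eta_t\Pi_t}2.$$

Since $\prod_t(1-\mu\eta_t)\ge1/2$, its final value is at least $aP/4$. Cauchy–Schwarz gives $Z\le\sqrt{2R}\,\|(v,e)\|/\beta$. Hence

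$$F(x_R)\ge\frac{\beta^2a^2P^2}{128\,SR}-\frac{a\kappa}2\ge\frac{c_2\beta^2a^2S}R-a\delta.$$

This last bound also holds in Case A. Now use $\beta^2a^2S/R\ge\mathcal T/64$ and $F^\star\le a\delta=c_1\mathcal T/8$ to get

$$F(x_R)-F^\star\ge\Big(\frac{c_2}{64}-\frac{c_1}4\Big)\mathcal T=\frac{c_2}{128}\mathcal T.$$

This proves part 1.

For part 2, delete the guards and the coordinates $e_i$, and take $\beta=1$ and $\kappa=\delta$. The smoothness constant is now $\lesssim\sqrt R\,\zeta_\star/B$. The bound on the minimizer and inequalities (11) and (12) remain valid. The hypothesis on the schedule gives $\sum_r\gamma_r\le2S/3$, so (11) and (12) imply

$$\frac S3\le10.2\,P+1.6\,c_1S.$$

Thus $P>S/280$, and Case B completes the proof. $\square$
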